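# Localisation, limit laws and model selection for jump regression with an arbitrary regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step function with $d$ windows is fitted by least squares to data $y_i=m(x_i)+\varepsilon_i$. Grønneberg, Hermansen and Hjort describe the log-likelihood on the scale $1/n$ for break points and $1/\sqrt n$ for levels, and derive from this their criterion BJIC. They assume that the best approximation to $m$ is unique and that its break points lie at jumps of $m$ satisfying two strict inequalities. We prove that the likelihood concentrates around the estimator on these scales for every bounded $m$ that is not a step function with fewer than $d$ windows. The errors need only have finite positive variance. We also find the limit process when the jumps are absent or the inequalities fail. For normal errors we show that the BJIC approximation has bounded error if and only if $m$ is not a step function with fewer than $d$ windows, and we give the correct expansion in that remaining case.

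## 1. Introduction

Suppose that pairs $(x_i,y_i)$, with $x_i$ in the unit interval, are generated by
$$y_i=m(x_i)+\varepsilon_i\quad\text{for }i=1,\dots,n,$$
and that the statistician fits the model
$$m(x,\theta)=a_j\quad\text{for }\gamma_{j-1}<x\le\gamma_j,\quad j=1,\dots,d.$$
Here $\theta=(\gamma,a)$ consists of $d-1$ break points and $d$ levels, and the outer window ends are 0 and 1.

Grønneberg, Hermansen & Hjort (2026), from now on GHH, give the large-sample theory for this problem, with sketched proofs. Their central result (Lemma 2 and Section 5 there) allows the model to be wrong. It says that the criterion function, with break points scaled by $n$ and levels by $\sqrt n$, tends to a quadratic plus independent compound Poisson processes. Recentring at the estimator, they obtain for the marginal likelihood
$$\log\lambda_n=\ell_{n,\max}-\tfrac12(3d-1)\log n+\delta_n,\tag{1.1}$$
with $\delta_n$ of lower order. This is the basis of the BJIC.

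Their argument needs a unique least false parameter, a jump of $m$ at each of its break points, and strictly negative drift on both sides of each jump. This excludes every continuous $m$. It also excludes many candidate models that arise in model selection: if $m$ has one jump and is otherwise smooth, it excludes all $d\ge3$.

The purpose of this article is to remove these conditions. Section 2 bounds the number of near-maximisers of a random walk, with constants that depend neither on the drift nor on the length of the walk. Section 3 uses this to prove the main result, Theorem 1: the likelihood is localised around the estimator on the scales $1/n$ and $1/\sqrt n$, with no condition of uniqueness, smoothness or discontinuity. This holds even when the estimator itself converges much more slowly.

Section 4 identifies the limit process when the least false parameter is unique and $m$ has one-sided limits at its break points. The GHH drift condition turns out to be necessary and sufficient for the $n$-rate, separately for each break point. Where it fails, the compound Poisson process is replaced by a pair of random walks conditioned to stay negative. Section 5 determines when $\delta_n$ is bounded in probability, and Section 6 treats Bayes estimators. Section 7 contains concluding remarks.

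The $n$-rate theory is well developed; see Yao & Au (1989) and Seijo & Sen (2011). Ferger & Rosar (2025) give a rigorous treatment in that regime for several break points and a nonparametric $m$ with a unique best approximation. For one break point fitted to a smooth curve, Bühlmann & Yu (2002) and Banerjee & McKeague (2007) found cube-root asymptotics, and Song, Banerjee & Kosorok (2016) describe the transition between the two regimes. Jun, Pinkse & Wan (2015) study Laplace-type estimators in cube-root problems. The cube-root results describe the criterion on the scale of the sampling error, which is too coarse to determine the marginal likelihood to bounded error.

A penalty of $3\log n$ per change point also appears in Zhang & Siegmund (2007). That Schwarz-type expansions can fail in overfitted models is known in general; see Drton & Plummer (2017). A Gibbs measure concentrating at the extremum of a driftless walk, with conditioned walks as its profile, goes back to Golosov (1984) in the theory of random environments. What is needed here is such a localisation for a completely unspecified drift, and for several break points coupled through their levels.

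## 2. Near-maximisers under an arbitrary drift

Let $e_1,\dots,e_n$ be i.i.d. with mean zero and finite positive variance. A vector $v\in\mathbb R^n$ has a *break* at $k$ if $v_k\ne v_{k+1}$. Fix $d\ge2$ and $\eta\in(0,1)$. Let $\mathcal V$ be a nonempty compact set of vectors, each with exactly $d-1$ breaks, such that:

- all coordinates are at most $1/\eta$ in absolute value;
- all jumps are at least $\eta$ in absolute value;
- the breaks are at least $\eta n$ from each other and from 0 and $n$.

For any continuous $\psi$ on $\mathcal V$, put
$$G(v)=\psi(v)+\sum_{i=1}^nv_ie_i,$$
and let $\hat v$ be a measurable maximiser.

An *$r$-block* is a set $B=\{(b-1)r+1,\dots,br\}$, and $\bar B$ is the union of $B$ with its neighbours $B^-$ and $B^+$. Define
$$\Delta(B)=G(\hat v)-\max\{G(v):v\text{ has a break in }B\},\qquad 
\omega(B)=r^{-1/2}\max_{I\subset\bar B}\Big|\sum_{i\in I}e_i\Big|,$$
with $I$ running over intervals. Sums over $B$ run over those $r$-blocks that contain a break of some $v\in\mathcal V$.

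**Lemma 1.** *The following hold uniformly in $n$, $r$, $\mathcal V$ and $\psi$, with $C$ depending only on $d$, $\eta$ and the error law.*

*(a) For $t\ge1$, $\ \sum_BP\{\Delta(B)\le t\sqrt r\}\le Ct^2$.*

*(b) For $r\le\eta n/4$, the probability that $\hat v$ has a break in a block with $\omega(B)>t$ tends to zero as $t\to\infty$.*

*(c) Let $r\le\eta n/4$ and $1\le z\le\sqrt r$. The probability that some $v$ with $G(v)\ge G(\hat v)-z$ has a break at distance at least $2r$ from all breaks of $\hat v$ is at most $C(z/\sqrt r)^{1/2}$.*

*Proof.* (a) For an integer $r_0$ to be chosen, let
$$\mathcal N=\sup_{r\ge r_0}\sum_BP\{\Delta(B)\le\sqrt r\}\le n.$$
We shall bound $\mathcal N$ by a constant plus $\mathcal N/2$. Merging the $r$-blocks in groups of $\lceil t^2\rceil$ gives
$$\sum_BP\{\Delta(B)\le t\sqrt r\}\le2t^2\mathcal N\quad\text{for }r\ge r_0,\ t\ge1.\tag{2.1}$$

If $r>\eta n/4$ there are at most $1+4/\eta$ blocks, so take $r\le\eta n/4$. Then $\bar B\subset\{1,\dots,n\}$, and each $v$ has at most one break in $\bar B$. Let $G^0$ and $\Delta^0(B)$ be defined as $G$ and $\Delta(B)$, with the errors in $\bar B$ replaced by zero. Put $\xi=1+4\omega(B)/\eta$. Then $\xi$ is independent of $\Delta^0(B)$, its law does not depend on $B$, and
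$$|\Delta(B)-\Delta^0(B)|\le(\xi-1)\sqrt r.\tag{2.2}$$
The variables $\xi^2$ are uniformly integrable over $r$. To see this, split the errors into a bounded centred part and a part with small variance, and apply Doob's inequality in $L^4$ and $L^2$ respectively.

Write $p(t)=\sum_BP\{\Delta^0(B)\le t\sqrt r\}$. Since $\xi$ lies below a fixed constant with probability at least $\frac12$, (2.1) and (2.2) give
$$p(t)\le C_1t^2\mathcal N\quad\text{for }t\ge1,\tag{2.3}$$
where $C_1$ does not depend on $r_0$.

A second bound on $p(t)$ does not involve $\mathcal N$. Condition on the errors outside $\bar B$ and suppose $\Delta^0(B)\le t\sqrt r$. Choose $v$ maximising $G^0$ among vectors with a break in $B$. Let that break be at $k$, with levels $a$ to the left and $a'$ to the right, and suppose $a-a'\ge\eta$; the other sign is treated in the same way. Then
$$G(v)-G^0(v)=(a-a')\sum_{i\in\bar B,\,i\le k}e_i+a'\sum_{i\in\bar B}e_i.$$
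Any $v'$ without a break in $\bar B$ has $G(v')-G^0(v')\le|\sum_{\bar B}e_i|/\eta$. Hence $v$ beats every such $v'$ on the event
$$\Big|\sum_{i\in\bar B}e_i\Big|\le\sqrt r,\qquad\min_{l\in B}\sum_{i\in\bar B,\,i\le l}e_i>\frac{t+2/\eta}{\eta}\sqrt r.$$
By Donsker's theorem this event has probability at least some $\rho(t)>0$ for all $r\ge r_0(t)$. On it, $\hat v$ has a break in $\bar B$. Each break lies in at most three sets $\bar B$, so
$$\rho(t)p(t)\le3(d-1)\quad\text{for }r\ge r_0(t).\tag{2.4}$$

Choose $t_0\ge1$ with $C_1E(\xi^2;\xi>t_0)\le\frac12$ for all $r$, and then take $r_0=r_0(t_0)$. By (2.2)–(2.4),
$$\sum_BP\{\Delta(B)\le\sqrt r\}\le E\,p(\xi)\le\frac{3(d-1)}{\rho(t_0)}+\frac{\mathcal N}2.$$
Thus $\mathcal N\le C$, and (2.1) proves (a) for $r\ge r_0$. For smaller $r$, merge in groups of $r_0\lceil t^2\rceil$. The argument for (2.3) now gives $p(t)\le Ct^2$ for all $r\le\eta n/4$ and $t\ge1$.

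(b) By (2.2) and independence, the probability is at most $E\{p(\xi);\omega>t\}\le CE(\xi^2;\omega>t)$.

(c) Let $U^+$ and $U^-$ be the maxima of $G$ over vectors with a break in $B$ for which $a>a'$ and $a<a'$, respectively. Let $V$ be the maximum over vectors with no break in $\bar B$. The event in (c) implies that for some $B$ we have both $\Delta(B)\le\sqrt r$ and
$$E_B=\{|U^+-V|\le z\}\cup\{|U^--V|\le z\}.$$
An event involving a maximum over an empty set is taken to be empty.

Let $\mathcal H$ be generated by the errors outside $B^-\cup B^+$ and the unordered pairs $\{e_i,e_{i+2r}\}$, $i\in B^-$. Given $\mathcal H$, the sum $S=\sum_{B^-}e_i$ is a constant plus a Rademacher sum with coefficients $|e_i-e_{i+2r}|/2$. The variable $V$ does not depend on the signs. The variables $U^\pm$ depend on them only through $S$, and are monotone in $S$ with absolute slope at least $\eta$. So $E_B$ confines $S$ to two intervals of length $2z/\eta$.

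Fix $c_0>0$ with $P(|e_1-e_2|\ge c_0)>0$, and let $N$ count the pairs whose members differ by at least $c_0$. The Littlewood–Offord inequality of Erdős (1945) says that a Rademacher sum with $N$ coefficients of size at least one falls in a given interval of length $L$ with probability at most $C(1+L)/\sqrt N$. Hence
$$P(E_B\mid\mathcal H)\le q:=\min(1,Cz/\sqrt N).$$

Put $\zeta=E(\xi^4\mid\mathcal H)^{1/4}\ge1$. By (2.2) and Markov's inequality,
$$P\{E_B,\ \Delta(B)\le\sqrt r\mid\mathcal H\}\le\min\{q,\ \zeta^4r^2/\Delta^0(B)^4\}.$$
The pair $(q,\zeta)$ is independent of $\Delta^0(B)$, and its law does not depend on $B$. Summing over $B$ therefore bounds the probability in (c) by
$$E\int_{\zeta q^{-1/4}}^\infty4\zeta^4t^{-5}p(t)\,dt\le CE(\zeta^2q^{1/2}).$$

Each sum in the definition of $\omega(B)$ equals its conditional mean given $\mathcal H$ plus at most two stretches of the Rademacher sum. The inequalities of Jensen, Doob and Khintchine give
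$$\zeta\le C\Big\{E(\xi\mid\mathcal H)+\Big(r^{-1}\sum_{\bar B}e_i^2\Big)^{1/2}\Big\},$$
so $E\zeta^2\le C$. For a small constant $c$, the event $N\ge cr$ thus contributes at most $C(z/\sqrt r)^{1/2}$.

On the complement use $\zeta^2\le C(1+\sum_{\bar B}e_i^2)$. Each $e_i$ is independent of all pairs but at most one, so a binomial tail bound gives $E(\zeta^2;N<cr)\le Cre^{-c'r}$. This proves (c). ∎

## 3. The multi-window model, for an arbitrary regression function

### 3.1. The model and its least false parameters

The following is assumed in the rest of the article.

**Assumption 1.** The $x_i$ are i.i.d. with a density $f$ that is continuous and positive on $[0,1]$, and distribution function $F$. The $\varepsilon_i$ are i.i.d., independent of the $x_i$, with mean zero and variance $\sigma_{\rm true}^2\in(0,\infty)$. The function $m$ is bounded and measurable. The number $d\ge2$ is fixed.

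Let $d_0$ be the smallest number of windows of a step function equal to $m$ almost everywhere, with $d_0=\infty$ if there is no such function. Write
$$Q_n(\theta)=\sum_{i=1}^n\{y_i-m(x_i,\theta)\}^2,\qquad\ell_n(\theta,\sigma)=-n\log\sigma-\frac{Q_n(\theta)}{2\sigma^2}.$$
Let $\hat\theta=(\hat\gamma,\hat a)$ minimise $Q_n$, with each $\hat\gamma_j$ placed at the last design point of its window. Put $\hat\sigma^2=Q_n(\hat\theta)/n$ and $\ell_{n,\max}=\ell_n(\hat\theta,\hat\sigma)$.

For given $\gamma$, let $n_j$ and $\hat a_j(\gamma)$ be the number and the average of the $y_i$ in window $j$. Then
$$Q_n(\gamma,a)=Q_n(\gamma,\hat a(\gamma))+\sum_jn_j\{a_j-\hat a_j(\gamma)\}^2.\tag{3.1}$$
The least false parameters are the minimisers of $R(\theta)=\int\{m(x)-m(x,\theta)\}^2\,dF(x)$, and there may be infinitely many. Denote the minimum by $R_d$. It is attained if empty windows are allowed, since the levels can be restricted by $\sup|m|$. Put $\sigma_0^2=\sigma^2_{\rm true}+R_d$.

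In all proofs we take $f=1$. This is no restriction, because $F$ is a continuously differentiable change of scale with derivative bounded away from zero. We write $e_1,\dots,e_n$ for the errors listed in increasing order of the $x_i$; they are i.i.d. and independent of the design. Further, $k_j=\#\{i:x_i\le\gamma_j\}$ is the rank of a break point, $|\cdot|$ is the maximum norm, and $c,C$ are positive constants that may change from line to line.

Let $\Theta$ be the set of $\theta$ whose window lengths and absolute jumps are at least $2\eta$ and whose levels satisfy $|a_j|\le1/\eta$.

**Lemma 2.** *If $d\le d_0$, there are $\eta,c>0$ such that, with probability tending to one, $Q_n(\theta)-Q_n(\hat\theta)\ge cn$ for all $\theta\notin\Theta$. On $\Theta$, $Q_n/n$ tends uniformly to $\sigma^2_{\rm true}+R$ in probability. In particular, $\hat\sigma\to_{\rm pr}\sigma_0$.*

*Proof.* We have $R_{d-1}>0$. The residual from a best fit with $d-1$ windows therefore has nonzero integral over some $[0,x]$. Adding a suitable multiple of the indicator of that interval improves the fit, so $R_d<R_{d-1}$.

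Uniformly over intervals $I$, the quantity $n^{-1}(\sum_{x_i\in I}y_i)^2/\#\{x_i\in I\}$ tends to $(\int_Im)^2/|I|$, with $0/0=0$. For intervals above a fixed length this is the uniform law of large numbers. For shorter ones both quantities are small, by Cauchy–Schwarz and $Ey_1^2<\infty$.

Hence $n^{-1}\min_aQ_n(\gamma,a)$ tends uniformly to $\sigma^2_{\rm true}+\min_aR(\gamma,a)$. The limit is continuous in $\gamma$, and is at least $\sigma^2_{\rm true}+R_{d-1}$ when a window has length zero. This gives the required excess whenever some window is shorter than a small constant.

For the remaining $\gamma$ the $\hat a_j(\gamma)$ are uniformly bounded, so (3.1) disposes of large levels. For bounded levels $Q_n/n$ converges uniformly, and a jump smaller than $2\eta$ forces $R(\theta)^{1/2}\ge R_{d-1}^{1/2}-2\eta$. Now take $\eta$ small. ∎

Apart from designs of total probability $O(e^{-cn})$, every interval of length $2\eta$ holds at least $\eta n$ design points. Given such a design, Lemma 1 applies to the set of fitted vectors with $\theta\in\Theta$, and $G$ equals $-Q_n/2$ up to a term free of $\theta$. The function $m$ enters only through $\psi$.

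### 3.2. The design near the estimated break points

The estimator depends on the design, so we must exclude that it selects places where the design is unusual.

**Lemma 3.** *Let $d\le d_0$ and $\epsilon>0$. There is an $r_1$ such that, for large $n$ and with probability at least $1-\epsilon$, the following holds for all $j$ and all integers $r\ge r_1$. Each of the intervals $(\hat\gamma_j,\hat\gamma_j+r/n]$ and $[\hat\gamma_j-r/n,\hat\gamma_j)$, if contained in $[0,1]$, holds between $r-r^{2/3}$ and $r+r^{2/3}$ design points.*

*Proof.* Let $\Delta_n(x)$ be the increase in $\min_\Theta Q_n$ caused by requiring a break point at $x$, with value $\infty$ if this is impossible. Lemma 1(a) with $r=1$, together with exchangeability, gives
$$nP\{\Delta_n(x_1)\le t\}\le Ct^2\quad\text{for all }n\text{ and }t\ge1.\tag{3.2}$$
When $\hat\theta\in\Theta$, each $\hat\gamma_j$ is a design point in $[2\eta,1-2\eta]$ at which $\Delta_n$ vanishes.

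Let $r\le n^{1/3}$, condition on $x_1\in[2\eta,1-2\eta]$, and let $N_J$ count the design points in $J=(x_1,x_1+r/n]$. Given $N_J=N\le\sqrt n$, replace these $N$ observations by $r$ fresh ones with covariates uniform on $J$. The result is distributed as a sample of size $n-N+r$ conditioned on $N_J=r$. The conditioning event has probability at least $c/\sqrt r$, since the binomial mean is $r+o(1)$.

Adding or removing an observation with error $\varepsilon$ changes $\Delta_n(x_1)$ by at most $C(1+|\varepsilon|)$. The added errors are independent of the old sample, and their total effect is at most $Cr$ with probability at least $\frac12$. The removed errors are independent of the new sample. Applying (3.2) to the new sample, we get
$$nP\{\Delta_n(x_1)=0,\ N_J=N\}\le C\sqrt r\,(r+N)^2\,P\{{\rm Bin}(n-1,r/n)=N\}.$$

By Bernstein's inequality the sum over $|N-r|>r^{2/3}$ is at most $C\exp(-cr^{1/3})$, which is summable in $r$. Deviations with $N>\sqrt n$ or $r>n^{1/3}$ are excluded at all design points at once, by Bernstein's inequality and a union bound. Intervals to the left are treated alike. ∎

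### 3.3. The log-likelihood around its maximum

As in GHH, define
$$A_n^*(s,t,u)=\ell_n(\hat\gamma+s/n,\ \hat a+t/\sqrt n,\ \hat\sigma+u/\sqrt n)-\ell_{n,\max}.$$
Let $\hat F_j$ be the fraction of observations in fitted window $j$. Let $M^*_{n,j}(s)$ be the change in $-Q_n/2$ when $\hat\gamma_j$ alone is moved to $\hat\gamma_j+s/n$, staying between its neighbours.

**Theorem 1.** *Let $d\le d_0$ and $0<\alpha<\frac12$. There is a sequence $K_n=O_{\rm pr}(1)$ such that, for all $\theta$,*
$$Q_n(\theta)-Q_n(\hat\theta)\ge\big\{n|\gamma-\hat\gamma|+n\min(|a-\hat a|^2,1)\big\}^\alpha-K_n.\tag{3.3}$$
*Moreover, uniformly on compact sets, the $M^*_{n,j}$ are bounded in probability and*
$$A_n^*(s,t,u)=\frac1{\hat\sigma^2}\Big\{-u^2-\tfrac12\sum_{j=1}^d\hat F_jt_j^2+\sum_{j=1}^{d-1}M^*_{n,j}(s_j)\Big\}+o_{\rm pr}(1).\tag{3.4}$$

*Proof.* By Lemma 2 we need only consider $\theta,\hat\theta\in\Theta$. Write $D=Q_n(\theta)-Q_n(\hat\theta)$ and $h=|k-\hat k|$, and fix $\beta\in(\alpha,\frac12)$. All $O_{\rm pr}$ terms below are free of $\theta$.

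Some $k_j$ is at distance at least $\eta h/2$ from all the $\hat k_l$. Indeed, if every $k_j$ is closer than $\eta n/2$ to some $\hat k_l$, then separation forces $l=j$, and the largest of these distances is $h$.

Apply Lemma 1(c) with $z=r^\beta$ to all powers of two $r$ in $[r_1,\eta n/4]$. The exceptional probabilities sum to at most $Cr_1^{-(1-2\beta)/4}$. Taking the largest such $r\le\eta h/4$, we obtain
$$D\ge ch^\beta-O_{\rm pr}(1).\tag{3.5}$$

Lemma 3 gives $n|\gamma-\hat\gamma|\le2h+O_{\rm pr}(1)$. All windows hold at least $\eta n$ points, and $\max_I|\sum_Ie_i|=O_{\rm pr}(\sqrt n)$. It follows that
$$n|\hat a(\gamma)-\hat a|^2\le Ch^2/n+O_{\rm pr}(1)\le Ch+O_{\rm pr}(1).$$
By (3.1), also $n|a-\hat a(\gamma)|^2\le D/\eta$. Together with (3.5) these bounds give
$$n|\gamma-\hat\gamma|+n|a-\hat a|^2\le C\{D+O_{\rm pr}(1)\}^{1/\beta},$$
and (3.3) follows since $\alpha<\beta$.

For (3.4), first change the levels. By (3.1) this increases $Q_n$ by exactly $\sum\hat F_jt_j^2$. Then move the break points. This reassigns $O_{\rm pr}(1)$ observations, by Lemma 3, and their responses are $O_{\rm pr}(1)$, by Lemma 1(b). So the $M^*_{n,j}$ are bounded in probability, and the further increase in $Q_n$ is $-2\sum M^*_{n,j}(s_j)+O_{\rm pr}(n^{-1/2})$. It remains to expand
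$$\ell_n(\theta,\sigma)-\ell_{n,\max}=-n\Big\{\log\frac\sigma{\hat\sigma}+\frac12\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)\Big\}-\frac D{2\sigma^2}\tag{3.6}$$
around $\sigma=\hat\sigma$. ∎

## 4. The limit process, with and without jumps

Theorem 1 gives tightness for any $m$ with $d\le d_0$. To obtain a limit distribution we add the following.

**Assumption 2.** We have $d\le d_0$, the least false parameter $\theta_0=(\gamma_0,a_0)$ is unique, and $m$ has one-sided limits at each $\gamma_{0,j}$. The error distribution has no atoms.

Then $\hat\theta\to_{\rm pr}\theta_0$ by Lemma 2. Let $F_j$ be the probability of the $j$th least false window, and put $b_j=a_{0,j}-a_{0,j+1}\ne0$ and $\bar a_j=(a_{0,j}+a_{0,j+1})/2$. Moving break point $j$ to the right past a response $y$ changes $-Q_n/2$ by $b_j(y-\bar a_j)$. The drift constants of GHH may accordingly be written
$$c_{j,1}=2b_j\{m(\gamma_{0,j}-)-\bar a_j\},\qquad c_{j,2}=-2b_j\{m(\gamma_{0,j}+)-\bar a_j\}.$$
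Both are nonnegative, since $\theta_0$ minimises $R$. Call the break point *sharp* if both are positive, and *soft* otherwise. GHH assume that all break points are sharp. A break point at which $m$ is continuous is always soft.

Let $M_j$ be the right-continuous two-sided compound Poisson process with $M_j(0)=0$ and intensity $f(\gamma_{0,j})$, whose jumps are distributed as $b_j\varepsilon+c_{j,1}/2$ on the negative axis and $b_j\varepsilon-c_{j,2}/2$ on the positive axis. We define independent processes $M_j^*$ as follows.

- At a sharp break point, $M_j^*(s)=M_j(\hat s_j+s)-M_j(\hat s_j)$, where $\hat s_j$ is the smallest maximiser of $M_j$.
- At a soft break point, $M_j^*$ is a right-continuous step function with $M_j^*(0)=0$. It jumps at zero and at the points of a Poisson process of intensity $f(\gamma_{0,j})$. Its successive values to the right form a random walk with steps $b_j\varepsilon$, conditioned to stay negative. Those to the left form such a walk with steps $-b_j\varepsilon$. The two walks and the Poisson process are independent.

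Conditioning to stay negative means taking the limit as $l\to\infty$ of conditioning the first $l$ values to be negative.

**Theorem 2.** *Under Assumption 2, $(M^*_{n,j})_j\to_d(M_j^*)_j$ in the Skorokhod topology on the line. Thus, through (3.4), $A_n^*$ has the limit*
$$A^*(s,t,u)=\frac1{\sigma_0^2}\Big\{-u^2-\tfrac12\sum_{j=1}^dF_jt_j^2+\sum_{j=1}^{d-1}M_j^*(s_j)\Big\}.$$
*Jointly with this, $n(\hat\gamma_j-\gamma_{0,j})\to_d\hat s_j$ at every sharp break point, whatever the nature of the others. At every soft break point, $n|\hat\gamma_j-\gamma_{0,j}|\to_{\rm pr}\infty$.*

*Proof.* *Step 1: the position of $\hat\gamma_j$.* Keep the other coordinates at their estimates, and consider $-Q_n/2$ as a function of $s=n(\gamma_j-\gamma_{0,j})$, minus its value at $s=0$. This function is maximised at $n(\hat\gamma_j-\gamma_{0,j})$. The positions and sizes of any fixed number of its jumps nearest to zero converge to those of $M_j$, jointly and independently over $j$.

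Suppose $c_{j,2}>0$. If $\hat\gamma_j>\gamma_{0,j}$, the jumps between these two points have nonnegative sum. Uniformly, they equal $(\hat a_j-\hat a_{j+1})\varepsilon_i-c_{j,2}/2+o_{\rm pr}(1)$. By the strong law for the errors listed outwards from $\gamma_{0,j}$, their number is $O_{\rm pr}(1)$. So $n(\hat\gamma_j-\gamma_{0,j})$ is bounded above in probability. Likewise it is bounded below in probability if $c_{j,1}>0$. The values of $M_j$ on different steps are almost surely distinct, and the assertions for sharp break points follow.

At a soft break point $M_j$ is driftless on at least one side, and so is unbounded above. Therefore $n|\hat\gamma_j-\gamma_{0,j}|\to_{\rm pr}\infty$. By the previous paragraph, with probability tending to one $\hat\gamma_j$ lies on a side of $\gamma_{0,j}$ on which $m$ tends to $\bar a_j$.

*Step 2: a driftless walk seen from its maximum.* Let $Z_h$ be a random walk with steps $b_j\varepsilon$. Define its rise and fall over $r$ steps by
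$$U=\max_{1\le h\le r}Z_h,\qquad V=U-Z_r.$$
By Donsker's theorem, $(U,V)/\sqrt r$ has a limit with positive density on the positive quadrant. We claim that the walk seen from its maximum converges jointly with this pair, and independently of it in the limit, to the two conditioned walks defined above (cf. Bertoin, 1993).

Given the position $l$ of the maximum over $0\le h\le r$, the two halves are independent walks conditioned to stay negative for $l$ and $r-l$ steps. The ratio $l/r$ has an arcsine limit. For a centred walk with finite variance, conditioned to stay negative for $l\to\infty$ steps, two facts are classical:

- any fixed initial segment converges in total variation (Bertoin & Doney, 1994);
- the endpoint divided by $\sqrt l$ has a negative Rayleigh limit, the same for every fixed starting point (Bolthausen, 1976; Afanasyev et al., 2005).

The Markov property at the end of the initial segment gives the claim.

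*Step 3: conditioning on the winning blocks.* Choose $\epsilon_n\to0$ so slowly that $n\epsilon_n\to\infty$ and that $(\hat k/n,\hat a)$ is within $\epsilon_n/2$ of $\theta_0$ with probability tending to one. We may then replace the estimator by the minimiser over those $(k/n,a)$ within $\epsilon_n$ of $\theta_0$. Below, first $n\to\infty$ and then $r\to\infty$.

For each soft $j$ let $B_j$ be the $r$-block containing $\hat k_j$. Let $\mathcal G$ be generated by these blocks and by the ordered data outside them. Given $\mathcal G$, the data inside have the law $P_0(\cdot\mid\mathcal W)$. Here $\mathcal W$ is the event that the minimiser has its soft breaks in the given blocks. Under $P_0$ the errors are i.i.d., and the covariates in each block are, independently, uniform order statistics between the two adjacent design points.

Let $Z^j$ be the walk with steps $b_je_i$, $i\in B_j$, and let $U_j,V_j$ be its rise and fall. By Step 1, on a $\mathcal G$-event of probability tending to one, $m=\bar a_j+o(1)$ throughout the block. The contribution of $B_j$ to $-Q_n/2$ is then a term free of the parameters, plus

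- $0$, if break $j$ is to the left of $B_j$;
- $Z_h^j$, if it is at position $h$ in $B_j$;
- $Z_r^j$, if it is to the right of $B_j$.

The error is at most $o(1)(1+\max_{B_j}|e_i|)$, uniformly over the parameters.

The contribution of the outside data does not depend on where in $B_j$ a break falls. Maximise it separately for each pattern $\kappa$ that assigns left, inside or right to each soft break. Then $\mathcal W$ is described by the finitely many inequalities
$$\sum_{j\text{ left in }\kappa}U_j+\sum_{j\text{ right in }\kappa}V_j>w_\kappa,\tag{4.1}$$
one for each pattern other than "all inside", with $\mathcal G$-measurable thresholds $w_\kappa$. More precisely, up to a set of $P_0$-probability $o(1)$, $\mathcal W$ lies between the events (4.1) with thresholds $w_\kappa+1$ and $w_\kappa-1$.

The observed data belong to $\mathcal W$. By Lemma 1(b), for each $\epsilon>0$ there is therefore a $T$, free of $r$, such that all $w_\kappa\le T\sqrt r$ with limiting probability at least $1-\epsilon$. For such thresholds, Step 2 shows that $P_0(\mathcal W)$ is bounded below by a positive constant when $r$ is large.

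Each left-hand side in (4.1), divided by $\sqrt r$, has an atomless limit law. Consider any sequence of thresholds, and pass to a subsequence along which all $w_\kappa/\sqrt r$ converge in $[-\infty,T]$. Step 2 then shows that conditioning on $\mathcal W$ does not change the joint limit of the walks $Z^j$ seen from their maxima. This conclusion is consequently uniform in the thresholds.

By Lemma 3, the distance between the two design points adjacent to $B_j$ is $\{r+O(r^{2/3})+O_{\rm pr}(1)\}/n$. Under $P_0$, the spacings around the maximum, multiplied by $n$, thus tend to independent unit exponentials that are independent of the walks. This too is unaffected by conditioning on (4.1).

Finally, for fixed $r$ the walks have no ties under $P_0$, and $P_0(\mathcal W)$ is bounded below. So with probability tending to one $\hat k_j$ is at the maximum of $Z^j$, and the nearby jumps of $M_{n,j}^*$ are $b_je_i+o_{\rm pr}(1)$. The conditional law given $\mathcal G$ of the soft processes therefore approaches the stated product law. The data near the sharp break points are $\mathcal G$-measurable, which gives joint convergence and independence. ∎

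**Remark 1.** If window $j$ has no soft end, then $\hat a_j$ differs by $O_{\rm pr}(1/n)$ from the average response over the least false window. It is therefore asymptotically normal at rate $\sqrt n$, as in GHH.

**Remark 2.** The range $\alpha<\frac12$ in Theorem 1 is best possible. At a soft break point $-M_j^*(s)/\sqrt s$ tends in law, as $s\to\infty$, to a multiple of a $\chi_3$ variable (Bryn-Jones & Doney, 2006). This law gives mass to every neighbourhood of zero. Hence (3.3) fails for $\alpha=\frac12$, even with an arbitrarily small constant in front of the braces.

## 5. The BJIC

Let the prior density $\pi(\gamma,a,\sigma)$ be a product of densities for $\gamma,a_1,\dots,a_d,\sigma$, each bounded, continuous and positive on its open domain. Put
$$\lambda_n=\int\exp\{\ell_n(\gamma,a,\sigma)\}\,\pi(\gamma,a,\sigma)\,d\gamma\,da\,d\sigma,$$
and define $\delta_n$ by (1.1). Thus $2\log\lambda_n={\rm BJIC}_d+2\delta_n$. Let
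$$\hat\mu_j=\int\exp\{M^*_{n,j}(s)/\hat\sigma^2\}\,ds,$$
which is a finite sum computed from the data.

**Theorem 3.** *(i) If $d\le d_0$, then $\delta_n=O_{\rm pr}(1)$, and*
$$\delta_n=\tfrac12(d+1)\log(2\pi\hat\sigma^2)-\tfrac12\log2-\tfrac12\sum_{j=1}^d\log\hat F_j+\sum_{j=1}^{d-1}\log\hat\mu_j+\log\pi(\hat\theta,\hat\sigma)+o_{\rm pr}(1).$$
*Under Assumption 2, the $\hat\mu_j$ converge jointly in law to $\int\exp\{M_j^*(s)/\sigma_0^2\}\,ds$.*

*(ii) If $d>d_0$ and the errors are normal, then*
$$\log\lambda_n=\ell_{n,d_0,\max}-\tfrac12(2d_0+d-1)\log n+O_{\rm pr}(1),\tag{5.1}$$
*where $\ell_{n,d_0,\max}$ is the maximum with $d_0$ windows. In this case $\delta_n\ge\{1-o_{\rm pr}(1)\}\log n$.*

*For normal errors, therefore, $\delta_n=O_{\rm pr}(1)$ if and only if $d\le d_0$.*

*Proof of (i).* By Lemma 2 and (3.6), the region where $\theta\notin\Theta$ or $|\sigma-\sigma_0|>\sigma_0/2$ contributes at most $\exp(\ell_{n,\max}-cn)$, with probability tending to one.

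On the rest, substitute $(s,t,u)$; the Jacobian is $n^{-(3d-1)/2}$. By (3.3) and (3.6),
$$A_n^*(s,t,u)\le-cu^2-c(|s|+|t|^2)^\alpha+O_{\rm pr}(1).\tag{5.2}$$
So the integral outside a large cube is small in probability, uniformly in $n$. The same holds for the integrals defining the $\hat\mu_j$. On the cube use (3.4) and the local uniform continuity of the prior. The integral factorises, and the Gaussian integrals in $t$ and $u$ give the stated formula.

Theorem 1 bounds each $\hat\mu_j$ away from zero and infinity in probability. The other terms are bounded because $\hat\theta\in\Theta$ and $\hat\sigma\to_{\rm pr}\sigma_0$. The limit law follows from Theorem 2 and the same truncation. ∎

*Proof of (ii).* Rescale so that $\sigma_{\rm true}=1$. Put $\nu=(2d_0+d-1)/2$, and let $\ell_{n,0}$ be the true log-likelihood. We have $\ell_{n,d_0,\max}=\ell_{n,0}+O_{\rm pr}(1)$. This is elementary for $d_0=1$, and otherwise follows from Theorem 2 and Remark 1, since all true break points are sharp.

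*Lower bound.* Keep $d_0-1$ break points within $1/n$ of the true ones, and the others in fixed disjoint intervals away from these. Keep the levels and $\sigma$ within $1/\sqrt n$ of their true values. This set has prior mass at least $cn^{-\nu}$, and on it $\ell_n-\ell_{n,0}$ has bounded mean and variance. Jensen's inequality gives $\log\lambda_n\ge\ell_{n,0}-\nu\log n-O_{\rm pr}(1)$.

*Upper bound.* Condition on the ranks $\tau_j$ of the true break points, which we may assume are at least $cn$ from each other and from 0 and $n$. For a rank vector $k$, let $\Pi$ be the projection onto vectors constant on its windows. Let $\Pi'$ be the projection for the common refinement with the true partition. With $\mathbf m$ the vector of means, put
$$X=\|\Pi'e\|^2,\qquad D=\|(I-\Pi)\mathbf m\|^2,\qquad\Gamma=\|e\|^2-\min_aQ_n(\gamma,a).$$
Then $X$ is chi-squared with fewer than $2d$ degrees of freedom, and
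$$\Gamma=X-\|(\Pi'-\Pi)y\|^2\le X-(\sqrt D-\sqrt X)_+^2.\tag{5.3}$$
Let $\tau_j+h_j$ be the coordinate of $k$ nearest to $\tau_j$, and take $|h|=0$ if $d_0=1$. If $h_j\ne0$, one window contains at least $c|h_j|$ points from each of two true levels. Hence $D\ge c|h|$.

Integrating out $a$ and $\sigma$, using that their prior densities are bounded, leaves at most
$$O_{\rm pr}(1)\,e^{\ell_{n,0}}\,n^{-1/2}\prod_{j=1}^d(n_j\vee1)^{-1/2}\,\big(1-\Gamma/\|e\|^2\big)^{-n/2},\tag{5.4}$$
with the first factor free of $k$.

Write $Z(I)=|I|^{-1/2}\sum_Ie_i$. For large $A$, the following hold with probability as close to one as we wish, uniformly in $n$:
$$\begin{aligned}
Z(I)^2&\le A\{1+\log(n/|I|)\}&&\text{for all intervals }I,\\
Z(I)^2&\le A(1+\log|I|)&&\text{for all }I\text{ with an end at some }\tau_j.
\end{aligned}\tag{5.5}$$
The first line follows from Lévy's modulus of continuity, and the second from a union bound. We work on this event, and let constants depend on $A$.

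Now $X\le C\log n$ for all $k$. By (5.3), those $k$ with $D>C'\log n$ contribute $o_{\rm pr}(e^{\ell_{n,0}}n^{-\nu})$ if $C'$ is large. For the remaining $k$, both $|h|$ and $|\Gamma|$ are $O(\log n)$. The last factor in (5.4) is then $e^{\Gamma/2}\{1+o_{\rm pr}(1)\}$, uniformly.

For these $k$, each piece of the refinement either has an end at some $\tau_j$ and length $|h_j|$, or fills at least a third of its window. With $w=\sum_j[1+\log\{n/(n_j\vee1)\}]$, (5.5) therefore gives
$$X\le T:=C\{w+\log(1+|h|)\}.$$
By (5.3) and the form of the chi-squared density,
$$E(e^{\Gamma/2};X\le T)\le CT^d\exp\{-\tfrac12(\sqrt D-\sqrt T)_+^2\}\le Cw^{3d}(1+|h|)^{-2d}.$$
For the last inequality, note that $T\le D/4$ once $|h|$ exceeds a large multiple of $w$, while $T\le Cw$ otherwise.

The prior mass of a rank vector is at most a constant times a product of $d-1$ design spacings. It is independent of the $e_i$, and by Hölder's inequality its conditional mean is at most $Cn^{-(d-1)}$. Absorb the powers of $w$ into a small power of $\prod_jn/(n_j\vee1)$. Markov's inequality then bounds the remaining part of $\lambda_ne^{-\ell_{n,0}}$ by
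$$O_{\rm pr}(1)\,n^{-(3d-1)/2}\sum_k(1+|h|)^{-2d}\prod_{j=1}^d\Big(\frac n{n_j\vee1}\Big)^{2/3}.$$

Fix $h$, and fix which coordinates of $k$ are the $\tau_j+h_j$. These cut the sample into $d_0$ stretches of length at least $cn$. The longest window in each stretch contributes a bounded factor. Each of the other $d-d_0$ window lengths can be summed freely, giving a factor $O(n)$. The sum over $h$ converges. The total is $O_{\rm pr}(n^{-(3d-1)/2+d-d_0})=O_{\rm pr}(n^{-\nu})$, which proves (5.1).

*The size of $\delta_n$.* By (5.1),
$$\delta_n=(d-d_0)\log n-(\ell_{n,\max}-\ell_{n,0})+O_{\rm pr}(1).$$
At the least squares partition $\Gamma\ge0$. Hence $|h|=O(\log n)$ and $\ell_{n,\max}-\ell_{n,0}\le X/2+O_{\rm pr}(1)$.

Pieces of the refinement with an end within $C\log n$ of $0$, $n$ or some $\tau_j$ have $Z(I)^2=O_{\rm pr}(\log\log n)$. This follows from the Gaussian maximal inequality, with a union bound over $O(\log n)$ ends and $O(\log n)$ dyadic ranges of lengths. Any other piece has both ends among the $d-d_0$ surplus breaks, so there are at most $d-d_0-1$ of them. Finally, $\max_IZ(I)^2=\{2+o_{\rm pr}(1)\}\log n$ (Siegmund & Venkatraman, 1995; Kabluchko, 2007, Theorem 1.3). Thus $X/2\le\{d-d_0-1+o_{\rm pr}(1)\}\log n$, as required. ∎

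**Remark 3.** Part (i) justifies a fine-tuned BJIC that needs no simulation, no estimates of $f$ or of the drift constants, and no knowledge of which break points are sharp. The limit integral involves the recentred process $M_j^*$ also in the sharp case, where Section 7 of GHH has $M_j$.

## 6. Bayes estimators

Let $\hat\gamma_B$ be the posterior mean of $\gamma$, for the prior of Section 5. Under the model, GHH find that it improves on $\hat\gamma$. Outside the model the comparison is as follows.

**Corollary.** *If $d\le d_0$, every posterior moment of $n|\gamma-\hat\gamma|$ is $O_{\rm pr}(1)$. In particular, $\hat\gamma_B-\hat\gamma=O_{\rm pr}(1/n)$. Under Assumption 2,*
$$n(\hat\gamma_{B,j}-\hat\gamma_j)\to_d\frac{\int s\exp\{M_j^*(s)/\sigma_0^2\}\,ds}{\int\exp\{M_j^*(s)/\sigma_0^2\}\,ds}.$$
*At a soft break point, $(\hat\gamma_{B,j}-\gamma_{0,j})/(\hat\gamma_j-\gamma_{0,j})\to_{\rm pr}1$, and an equal-tailed credible interval of any fixed level covers $\gamma_{0,j}$ with probability tending to zero.*

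*Proof.* The exponential of the bound (5.2) remains integrable after multiplication by any power of $|s|$. The proof of Theorem 3(i) therefore applies to the numerators of the posterior moments, and gives the first two assertions. With Theorem 2 it gives the limit law. The posterior mean and any fixed posterior quantile lie within $O_{\rm pr}(1/n)$ of $\hat\gamma_j$, whereas $n|\hat\gamma_j-\gamma_{0,j}|\to_{\rm pr}\infty$ at a soft break point. ∎

For example, fit two windows to $m(x)=x$ with uniform design and normal errors. The error $\hat\gamma-\frac12$ is of order $n^{-1/3}$ (Banerjee & McKeague, 2007), yet the posterior has width of order $1/n$, and (1.1) holds with bounded remainder. A posterior of width $1/n$ thus does not by itself show that $m$ has a jump.

## 7. Concluding remarks

*A. Deterministic designs.* Lemma 1 involves no design distribution. If $x_i=i/n$ and $m$ is Riemann integrable, the proof of Lemma 2 is unchanged and Lemma 3 is trivial. Theorem 1 and the expansion in Theorem 3(i) therefore hold in this setting too, which is raised in Remark C of GHH.

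*B. The AJIC.* The derivation of the Akaike-type criterion in GHH uses a finite limit for $\ell_{n,\max}-\ell_n(\theta_0,\sigma_0)$. If any break point is soft, this difference tends to infinity in probability, because $M_j$ is unbounded above. That derivation hence does not extend in the way the one for the BJIC does. We have not determined the corresponding bias term.

*C. Dependent errors and growing $d$.* Lemma 1 uses independence between a block and its complement, and its constants depend on $d$ and $\eta$. Dependent errors, and numbers of windows growing with $n$, are not covered by these results.
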